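# K-Means as a Zero-Temperature Limit: A Short Proof from One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

K-Means gives each observation to one centroid, while a normalized radial basis function (RBF) layer spreads it over all of them. Felix Arredondo, Ucan Puc and Astengo Nouguez proved that the first rule is the zero-temperature limit of the second, for the objective, one update, fixed points and trajectories. They also proved that Entmax assignments reach the limit at a positive temperature. We give a shorter, self-contained proof of these statements. It starts from one inequality: the soft assignment matrix dominates $1/(1+q)$ times the hard one, where $q$ depends on the margin and the temperature. Taking logarithms compares the objectives, and taking weighted means compares the updates. The case $q=0$ is exact recovery. One derivative estimate then gives both contraction and strong convexity near a Lloyd fixed point. No hypothesis is added, the condition $q<1$ is removed, and a factor $k$ in the contraction constant becomes $2$.

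## 1 Introduction

Lloyd's algorithm for K-Means sends every observation to its nearest centroid and then moves every centroid to the mean of its cluster. An entropy penalty at temperature $2\sigma^2$ turns the first step into a soft assignment: Softmax for the Shannon entropy, Entmax for a Tsallis entropy. Felix Arredondo, Ucan Puc and Astengo Nouguez (2026), cited below as [FUA], quantified how the soft procedure approaches the hard one as $\sigma\to0$. Their main result is stated level by level, in their Theorems 4, 18, 20, 24 and 25 and the accompanying corollaries. Its proof uses separate estimates for the objective, the assignments, the Jacobian of the update and the Hessian, and a separate argument for Entmax. How many of these are needed?

Two estimates carry the argument. Let $r$ be the soft assignment matrix and $r^0$ the hard one. The first estimate is

$$
(1+q)\,r=r^0+u,\qquad u_{ij}\ge0,\qquad \sum_j u_{ij}=q, \tag{1}
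$$

with one formula for $q$ that covers Softmax and every Entmax. The remainder $u$ is nonnegative, so a soft centroid is a convex combination of Lloyd's centroid and the observations. The second estimate, deduced from (1), bounds the change in a weighted sum of the data when the centroids move.

**Main contributions.** The limit theorem is due to [FUA]. Our contribution is the proof, which simplifies theirs in four places.

1. *Objective.* The uniform bound and the exponential bound under a margin become a single bound, obtained by taking logarithms in (1).
2. *One update and trajectories.* One convex combination controls the update at every temperature. One induction then handles all the entropies.
3. *Fixed points.* The same directional estimate controls the Jacobian and the Hessian. Blockwise operator norms and Weyl's inequality are not needed.
4. *Exact recovery.* This is (1) with $q=0$. The closed form of Entmax and its normalizing threshold are never computed.

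| Level | Result in [FUA] | Argument in [FUA] | Argument here |
|---|---|---|---|
| Objective | Thm. 4, Cor. 5, Prop. 8 | Log-sum-exp bounds, projection onto the convex hull, a second estimate under a margin | Logarithm of (1) and one descent step (Thm. 3) |
| One update | Thm. 18 | Concentration lemma and signed errors, for $q<1$ | Weighted mean of (1), for all $q$ (Thm. 4a) |
| Trajectories | Thm. 25, Cor. 26 | Separate inductions for Softmax and Entmax | One induction (Thm. 4b) |
| Fixed points | Thm. 24 | Jacobian blocks, Hessian blocks, Weyl's inequality | One estimate, used twice (Thm. 4c) |
| Exact recovery | Thm. 20, Cor. 21, Thm. 27 | KKT closed form, one-hot lemma, a further proof for general order | The case $q=0$ (Cor. 6; ties in Appendix B) |

*Table 1: The parts of the limit theorem and their two proofs.*

**Organization of the paper.** Section 2 discusses earlier work. Section 3 fixes the notation and states (1) precisely. Section 4 treats the objective, and Section 5 treats updates, fixed points and trajectories. Appendix A contains the proofs, which use no result of [FUA]. Appendix B covers tied observations.

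## 2 Related Work

**Entropic relaxation and EM.** The Shannon relaxation is the free energy of deterministic annealing (Rose et al., 1990). Its alternating minimization is an EM algorithm (Neal and Hinton, 1998), whose step is a preconditioned gradient step (Xu and Jordan, 1996). The error bound for log-sum-exp smoothing is standard, and Teboulle (2007) develops this smoothing for clustering. Lücke and Forster (2019, proof of Proposition 3) express the gap between the hard and soft objectives through the logarithm of the winning responsibility. This is identity (4) below.

**EM with small overlap.** Ma et al. (2000) showed that the local convergence rate of EM improves as the overlap of a Gaussian mixture vanishes. Ma and Fu (2005) proved contraction for small overlap and large samples. These results concern data drawn from a mixture. The deterministic statements for arbitrary data with a margin are those of [FUA].

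**Sparse assignments.** Entmax is due to Peters et al. (2019). Blondel et al. (2020) identified the score gap $1/(\alpha-1)$ at which its output becomes one-hot. Sklaviadis et al. (2025) use Entmax in the E-step of EM. The deformed logarithm and exponential used below are standard in this literature.

**Positioning.** The only earlier proof of the full limit theorem that we know is that of [FUA]. From it we keep the local constancy of the partition, the induction along Lloyd's path and the use of Banach's theorem. The optimality condition (2) is classical and also appears in their Appendix B.

Writing a distribution as a fixed part plus a nonnegative remainder is the device behind Doeblin minorization (see Meyn and Tweedie, 1993) and the contamination model of Huber (1964). Examining the largest block of an eigenvector is Gershgorin's argument, in the block form of Feingold and Varga (1962).

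The uniform objective bound already had a very short proof. The saving lies in the other levels and in deriving them all together. We do not revisit the critical temperature, convergence at an arbitrary fixed temperature, or the count of soft observations ([FUA], Proposition 9, Theorem 13 and Proposition 22). The limit theorem does not depend on them.

## 3 Setting: K-Means and Its Relaxations

### 3.1 K-Means

Fix observations $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ and $k\ge2$. For centroids $\mu=(\mu_1,\dots,\mu_k)$, put $d_{ij}=\|x_i-\mu_j\|^2$. Let $j_i$ index a centroid nearest to $x_i$, with ties broken arbitrarily. The distortion and the margin are

$$
J(\mu)=\sum_i d_{ij_i},\qquad 
\Delta_{\min}(\mu)=\min_i\min_{\ell\ne j_i}(d_{i\ell}-d_{ij_i})\ge0 .
$$

The hard assignments are $r^0_{ij}=\mathbf 1_{\{j=j_i\}}$, and the clusters are $S_j=\{i:j_i=j\}$. The Lloyd map $T_{\mathrm L}$ moves $\mu_j$ to the mean of the observations in $S_j$, and leaves it in place if $S_j$ is empty. We write

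$$
\|v\|_{2,\infty}=\max_j\|v_j\|,\qquad 
\mathfrak B_s(\bar\mu)=\{\mu:\|\mu-\bar\mu\|_{2,\infty}\le s\}.
$$

### 3.2 Softmax and Entmax responsibilities

Let $\tau=2\sigma^2>0$. For $\alpha>1$ define

$$
\log_\alpha t=\frac{t^{\alpha-1}-1}{\alpha-1},\qquad 
\exp_\alpha t=[1+(\alpha-1)t]_+^{1/(\alpha-1)},
$$

and for $\alpha=1$ use the ordinary logarithm and exponential. The entropy of order $\alpha\ge1$ is $H_\alpha(p)=-\frac1\alpha\sum_jp_j\log_\alpha p_j$, with $0\log0=0$. The reduced objective is

$$
F^{(\alpha)}_\sigma(\mu)=\min_r\Big\{\sum_{i,j}r_{ij}d_{ij}-\tau\sum_iH_\alpha(r_{i\cdot})\Big\},
$$

where each row of $r$ ranges over the probability simplex. We write $F_\sigma=F^{(1)}_\sigma$.

The expression in braces, called the energy, is strictly convex in $r$. From now on $r=r(\mu)$ denotes its unique minimizer. For $\alpha>1$, the entries of $r$ are by definition the Entmax-$\alpha$ responsibilities. The masses and the soft update are

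$$
m_j=\sum_ir_{ij},\qquad T_{\sigma,j}(\mu)=\frac1{m_j}\sum_ir_{ij}x_i ,
$$

and a centroid of zero mass stays in place. Iterating $T_\sigma$ is alternating minimization of the energy. We suppress the dependence of $r$ and $T_\sigma$ on $\alpha$.

**Lemma 1 (Optimality; classical).** *For every $\alpha\ge1$ and all $i,j,\ell$,*

$$
r_{i\ell}>0\quad\Longrightarrow\quad d_{i\ell}+\tau\log_\alpha r_{i\ell}\le d_{ij}+\tau\log_\alpha r_{ij}. \tag{2}
$$

*For $\alpha=1$,*

$$
r_{ij}=\frac{e^{-d_{ij}/\tau}}{\sum_\ell e^{-d_{i\ell}/\tau}}, \tag{3}
$$

$$
J-F_\sigma=\tau\sum_i\log\frac1{r_{ij_i}}, \tag{4}
$$

$$
\nabla_{\mu_j}F_\sigma=2\sum_ir_{ij}(\mu_j-x_i)=2m_j\big(\mu_j-T_{\sigma,j}(\mu)\big). \tag{5}
$$

Formula (3) is the normalized Gaussian RBF layer. By (5), the soft update is a gradient step of size $1/(2m_j)$ in block $j$, and its fixed points are the stationary points of $F_\sigma$.

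### 3.3 The hard part of a soft assignment

For $\delta\ge0$ set

$$
q_\sigma(\delta)=(k-1)\exp_\alpha(-\delta/\tau).
$$

This is $(k-1)e^{-\delta/(2\sigma^2)}$ for Softmax and $(k-1)[1-\delta/(4\sigma^2)]_+^2$ for Entmax-1.5.

**Lemma 2 (Hard part and remainder).** *Let $\alpha\ge1$, $\Delta_{\min}(\mu)\ge\delta\ge0$ and $q=q_\sigma(\delta)$. Then $r_{ij_i}\ge1/(1+q)$ for every $i$. Equivalently, (1) holds.*

## 4 The Objective: Uniform Approximation and Γ-Convergence

Lemma 2 allows a zero margin, so it applies at every configuration.

**Theorem 3 (Limit of the objective).**

*(a) For every $\mu$ and $\sigma>0$, with $\beta=\Delta_{\min}(\mu)/\tau$,*

$$
0<\tau\log(1+e^{-\beta})\le J(\mu)-F_\sigma(\mu)\le n\tau\log\big(1+(k-1)e^{-\beta}\big)\le2n\sigma^2\log k .
$$

*(b) On every nonempty closed set $\mathcal K\subseteq\mathbb R^{k\times d}$, $F_\sigma$ converges to $J$ uniformly and in the sense of Γ-convergence as $\sigma\to0$, and*

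$$
0\le\inf_{\mathcal K}J-\inf_{\mathcal K}F_\sigma\le2n\sigma^2\log k .
$$

*If $\sigma_h\to0$ and $\mu_h$ minimizes $F_{\sigma_h}$ on $\mathcal K$, then each accumulation point of $(\mu_h)$ minimizes $J$ on $\mathcal K$.*

*(c) Both $J$ and $F_\sigma$ attain their global minima in $\operatorname{conv}(X)^k$, and this set contains all global minimizers of $F_\sigma$.*

*(d) For $\alpha>1$,*

$$
0\le J-F^{(\alpha)}_\sigma\le\min\Big\{\frac{J-F_\sigma}{\alpha},\ n\tau\,\frac{1-k^{1-\alpha}}{\alpha(\alpha-1)}\Big\}.
$$

Parts (a)–(c) contain Theorem 4 and Corollary 5 of [FUA]. Part (a) also gives the Softmax bounds of their Proposition 8, since $\log(1+t)\le t$ for $t\ge0$ and $\log(1+t)\ge t/2$ for $0\le t\le1$. Part (d) with $\alpha=3/2$ gives the bounds on the objectives in their Propositions 6 and 7.

## 5 One Update, Fixed Points and Trajectories

### 5.1 The soft map near a configuration with a margin

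Fix $\delta,\rho,R>0$. Call a configuration $\bar\mu$ *regular* if

- its margin is at least $\delta$;
- each of its clusters has at least $\rho n$ elements;
- every centroid of $\bar\mu$ and of $T_{\mathrm L}(\bar\mu)$ is within distance $R$ of every observation.

Any configuration with a positive margin and nonempty clusters is regular for suitable constants. For a radius $0\le s<\delta/(4R)$, put

$$
q=q_\sigma(\delta-4Rs),\qquad \varepsilon=\frac{Rq}{\rho},\qquad L=\frac{2(R+s)^2q}{\rho\sigma^2}.
$$

**Theorem 4 (Limit of the dynamics).** *Parts (a) and (b) hold for every $\alpha\ge1$. Parts (c) and (d) concern $\alpha=1$.*

*(a) One update. Let $\bar\mu$ be regular and let $B_j=\max_i\|x_i-T_{\mathrm L,j}(\bar\mu)\|$. Every $\mu\in\mathfrak B_s(\bar\mu)$ has the same clusters as $\bar\mu$, has margin at least $\delta-4Rs$, and satisfies*

$$
\|T_{\sigma,j}(\mu)-T_{\mathrm L,j}(\bar\mu)\|\le B_j\,\frac q{\rho+q}\le\varepsilon\qquad\text{for all }j .
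$$

*(b) Trajectories. Let $\mu^{(t)}_{\mathrm L}$ and $\mu^{(t)}_{\mathrm S}$ be the iterates of $T_{\mathrm L}$ and $T_\sigma$ from a common starting point. Suppose that $\mu^{(t)}_{\mathrm L}$ is regular for $0\le t<N$, where $N\le\infty$, and that $\varepsilon\le s$. Then*

$$
\|\mu^{(t)}_{\mathrm S}-\mu^{(t)}_{\mathrm L}\|_{2,\infty}\le\varepsilon
$$

*for all finite $t\le N$, and the two iterates have the same clusters for all $t<N$.*

*(c) Fixed points. Let $\bar\mu$ be a regular fixed point of $T_{\mathrm L}$, and suppose that $\varepsilon\le s$ and $L<1$. Then $T_\sigma$ has exactly one fixed point $\mu_\sigma$ in $\mathfrak B_s(\bar\mu)$, and $\|\mu_\sigma-\bar\mu\|_{2,\infty}\le\varepsilon$. Soft iterates started in this ball remain in it and satisfy*

$$
\|\mu^{(t)}-\mu_\sigma\|_{2,\infty}\le L^t\,\|\mu^{(0)}-\mu_\sigma\|_{2,\infty}.
$$

*Throughout the ball,*

$$
\nabla^2F_\sigma\succeq2n\rho\,\frac{1-L}{1+q}\,I .
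$$

*Hence $\mu_\sigma$ is a strict local minimizer of $F_\sigma$ and its only minimizer on the ball.*

*(d) Converse. Let $\sigma_h\to0$, and let stationary points $\mu_h$ of $F_{\sigma_h}$ converge to $\mu^\star$. If $\mu^\star$ has a positive margin and nonempty clusters, then $T_{\mathrm L}(\mu^\star)=\mu^\star$.*

### 5.2 Exponential rates for Softmax

The bounds of [FUA] correspond to particular choices of the radius $s$.

**Corollary 5 (Explicit constants).** *Let $\alpha=1$.*

*(a) If $\bar\mu$ is regular and $q_0=(k-1)e^{-\delta/(2\sigma^2)}<1$, then*

$$
\|T_{\sigma,j}(\bar\mu)-T_{\mathrm L,j}(\bar\mu)\|\le\frac{B_j}\rho\,\frac{q_0}{1-q_0}.
$$

*(b) Put $r_\star=\sqrt{R^2+\delta/4}-R$ and*

$$
q'=(k-1)e^{-\delta/(4\sigma^2)},\qquad 
\varepsilon'=\frac R\rho\,\frac{q'}{1-q'},\qquad 
L'=\frac{k(R+r_\star)^2}{\rho\sigma^2}\,\frac{q'}{1-q'} .
$$

*If $q'<1$ and $\varepsilon'\le r_\star$, then Theorem 4(b) holds with the bound $\varepsilon'$. If also $L'<1$, then Theorem 4(c) holds on $\mathfrak B_{r_\star}(\bar\mu)$ with $\varepsilon'$, $L'$ and the Hessian bound $2n\rho(1-q')(1-L')I$. All three conditions hold for sufficiently small $\sigma$.*

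*(c) For sufficiently small $\sigma$, Theorem 4(b) and (c) apply with*

$$
s=\frac{\sigma^2}{2R},\qquad \varepsilon=\frac{e\,(k-1)R}{\rho}\,e^{-\delta/(2\sigma^2)} .
$$

Part (a) is Theorem 18 of [FUA]. Part (b), together with Theorem 4(d), gives their Theorems 24 and 25 with their hypotheses and constants. Part (c) gives directly the exponent $\delta/(2\sigma^2)$, which they approach by applying their one-step bound a second time.

### 5.3 Exact recovery with Entmax

For $\alpha>1$, the number $q_\sigma(\delta)$ reaches zero at a positive temperature, and the remainder in (1) then disappears.

**Corollary 6 (Exact recovery).** *Let $\alpha>1$. Then $r(\mu)=r^0(\mu)$ if and only if*

$$
2\sigma^2\le(\alpha-1)\,\Delta_{\min}(\mu). \tag{6}
$$

*In that case $F^{(\alpha)}_\sigma(\mu)=J(\mu)$ and $T_\sigma(\mu)=T_{\mathrm L}(\mu)$. If Lloyd's iterates satisfy (6) and have nonempty clusters for $t<N$, then the Entmax iterates from the same starting point equal them for all finite $t\le N$.*

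For $\alpha=3/2$, condition (6) is the sharp threshold $\sigma\le\sqrt{\Delta_{\min}}/2$. The corollary therefore contains Theorem 20 and Corollaries 21 and 26 of [FUA].

## 6 Conclusions

The zero-temperature limit is governed by one quantity, the weight that an observation gives to its nearest centroid. A lower bound on this weight controls the objective and the update. For Softmax it also controls the derivatives of the responsibilities, and hence the fixed points. Softmax and Entmax differ in whether that bound tends to one or equals one at a positive temperature.

## Appendix A: Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 1.** The derivative of $\frac1\alpha t\log_\alpha t$ is $\log_\alpha t+\frac1\alpha$. If $r_{i\ell}>0$, moving mass from $\ell$ to $j$ in row $i$ therefore changes the energy at the one-sided rate

$$
(d_{ij}+\tau\log_\alpha r_{ij})-(d_{i\ell}+\tau\log_\alpha r_{i\ell}).
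$$

At the minimizer this rate is nonnegative, which is (2).

Let $\alpha=1$. Since $\log0=-\infty$, (2) forces all $r_{ij}$ to be positive, and then $d_{ij}+\tau\log r_{ij}$ does not depend on $j$. This gives (3). The average of this common value under $r_{i\cdot}$ is the $i$-th term of $F_\sigma$, and evaluating it at $j=j_i$ gives (4). By (3) and (4), $F_\sigma=-\tau\sum_i\log\sum_je^{-d_{ij}/\tau}$, and differentiation gives (5). ∎

**Proof of Lemma 2.** We claim that $r_{i\ell}\le r_{ij_i}\exp_\alpha(-\delta/\tau)$ for $\ell\ne j_i$. For $\alpha=1$ this follows from (3). For $\alpha>1$ we may assume $r_{i\ell}>0$. Then (2) and $r_{ij_i}\le1$ give

$$
r_{i\ell}^{\alpha-1}\le r_{ij_i}^{\alpha-1}-(\alpha-1)\frac\delta\tau\le r_{ij_i}^{\alpha-1}\Big(1-(\alpha-1)\frac\delta\tau\Big),
$$

which proves the claim. Summing over $\ell\ne j_i$ gives $1-r_{ij_i}\le q\,r_{ij_i}$. Thus $u=(1+q)r-r^0$ is nonnegative, and its rows sum to $q$. ∎

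### A.2 Proofs for Section 4

**Proof of Theorem 3.** (a) By Lemma 2, every row satisfies

$$
1\le 1/r_{ij_i}\le1+(k-1)e^{-\beta}\le k .
$$

By (3), a row attaining the margin satisfies $1/r_{ij_i}\ge1+e^{-\beta}$. Insert these bounds in (4).

(b) Uniform convergence and the bound on the infima follow from (a). Since $J$ is continuous, $F_{\sigma_h}(\nu_h)\to J(\nu)$ whenever $\sigma_h\to0$ and $\nu_h\to\nu$. This gives both inequalities in the definition of Γ-convergence. For minimizers $\mu_h$,

$$
J(\mu_h)\le F_{\sigma_h}(\mu_h)+2n\sigma_h^2\log k\le\inf_{\mathcal K}J+2n\sigma_h^2\log k ,
$$

so their accumulation points minimize $J$ on the closed set $\mathcal K$.

(c) With $r$ held fixed, the weighted means minimize the energy. Hence $F_\sigma(T_\sigma(\mu))\le F_\sigma(\mu)$. All Softmax masses are positive, so $T_\sigma$ takes its values in the compact set $\operatorname{conv}(X)^k$, and $F_\sigma$ attains its global minimum there. Letting $\sigma\to0$ and using (b) shows the same for $J$. By (5), every global minimizer of $F_\sigma$ is fixed by $T_\sigma$, so it lies in this set.

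(d) For a matrix $p$ with rows in the simplex, put $C(p)=\sum_{i,j}p_{ij}d_{ij}-J\ge0$. Then

$$
J-F_\sigma^{(\alpha)}=\max_p\Big\{\tau\sum_iH_\alpha(p_{i\cdot})-C(p)\Big\}.
$$

Taking $p=r^0$ gives the lower bound. Since $\log_\alpha\ge\log$, we have $H_\alpha\le H_1/\alpha$. Together with $-C\le-C/\alpha$, this gives the first upper bound. The second holds because $C\ge0$ and the concave symmetric function $H_\alpha$ is largest at the uniform distribution. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 4.** (a) Take $j_i$ at $\bar\mu$. For $\ell\ne j_i$, put $a=\|x_i-\bar\mu_{j_i}\|$ and $b=\|x_i-\bar\mu_\ell\|$. Since $Rb\ge b^2\ge\delta>4Rs$, we have $b>s$. Hence

$$
d_{i\ell}(\mu)-d_{ij_i}(\mu)\ge(b-s)^2-(a+s)^2=b^2-a^2-2s(a+b)\ge\delta-4Rs>0 .
$$

This proves the claims about the clusters and the margin. By Lemma 2, (1) holds at $\mu$ with the present $q$.

Let $U_j=\sum_iu_{ij}\in[0,nq]$ and $c_j=T_{\mathrm L,j}(\bar\mu)$. Summing (1) over $i$ gives

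$$
(1+q)\,m_j=|S_j|+U_j\ge\rho n . \tag{7}
$$

Since $\sum_ir^0_{ij}(x_i-c_j)=0$, only the remainder moves the mean:

$$
\|T_{\sigma,j}(\mu)-c_j\|=\frac{\big\|\sum_iu_{ij}(x_i-c_j)\big\|}{|S_j|+U_j}\le B_j\frac{U_j}{|S_j|+U_j}\le B_j\frac q{\rho+q}.
$$

This is at most $\varepsilon$ because $B_j\le R$.

(b) The distance is zero at $t=0$. Suppose it is at most $\varepsilon\le s$ at a time $t<N$. Part (a), with $\bar\mu=\mu_{\mathrm L}^{(t)}$ and $\mu=\mu_{\mathrm S}^{(t)}$, gives equal clusters at time $t$ and distance at most $\varepsilon$ at time $t+1$.

(c) By (a), $T_\sigma$ maps $\mathfrak B_s(\bar\mu)$ into $\mathfrak B_\varepsilon(\bar\mu)\subseteq\mathfrak B_s(\bar\mu)$. Fix $\mu\in\mathfrak B_s(\bar\mu)$ and a direction $v$ with $\|v\|_{2,\infty}=1$. A dot denotes the derivative at $\mu$ along $v$.

We have $|\dot d_{ij}|\le2(R+s)$. By Lemma 2, $r_{ij}(1-r_{ij})\le1-r_{ij_i}\le q/(1+q)$ for every $j$. Differentiating (3) therefore gives

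$$
|\dot r_{ij}|=\frac{r_{ij}}\tau\,\Big|\sum_{\ell\ne j}r_{i\ell}\,(\dot d_{i\ell}-\dot d_{ij})\Big|\le\frac{2(R+s)}{\sigma^2}\,\frac q{1+q}.
$$

If $\|y-\bar\mu_j\|\le s$, then $\|x_i-y\|\le R+s$ for all $i$. For such $y$, (7) yields

$$
\Big\|\sum_i\dot r_{ij}\,(x_i-y)\Big\|\le L\,\frac{\rho n}{1+q}\le L\,m_j . \tag{8}
$$

We apply (8) at two points.

*First take $y=T_{\sigma,j}(\mu)$.* Differentiating the identity $\sum_ir_{ij}(x_i-T_{\sigma,j})=0$ gives

$$
m_j\dot T_{\sigma,j}=\sum_i\dot r_{ij}(x_i-T_{\sigma,j}),
$$

so $\|\dot T_\sigma\|_{2,\infty}\le L$. The ball is convex, so $T_\sigma$ is an $L$-contraction of it. Banach's fixed-point theorem gives the unique fixed point $\mu_\sigma$ and the linear convergence. As a value of $T_\sigma$, the point $\mu_\sigma$ lies in $\mathfrak B_\varepsilon(\bar\mu)$.

*Next take $y=\mu_j$.* Let $v$ be an eigenvector of the symmetric matrix $\nabla^2F_\sigma(\mu)$ with eigenvalue $\lambda$. Scale it so that its largest block $v_j$ has norm one. Differentiating (5) gives

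$$
\lambda v_j=2m_jv_j-2\sum_i\dot r_{ij}(x_i-\mu_j),
$$

so $|\lambda-2m_j|\le2Lm_j$. By (7), $\lambda\ge2n\rho(1-L)/(1+q)>0$. Since $\mu_\sigma$ is stationary by (5), it is a strict local minimizer and the only minimizer on the ball.

(d) Choose constants for which $\mu^\star$ is regular, and take $s=\delta/(8R)$. For large $h$ we have $\mu_h\in\mathfrak B_s(\mu^\star)$. By (5), $\mu_h=T_{\sigma_h}(\mu_h)$, so part (a) gives

$$
\|\mu_h-T_{\mathrm L}(\mu^\star)\|_{2,\infty}\le\frac R\rho\,q_{\sigma_h}(\delta/2)\longrightarrow0 .
$$

Hence $\mu^\star=T_{\mathrm L}(\mu^\star)$. ∎

**Proof of Corollary 5.** For (a), take $s=0$ in Theorem 4(a).

For (b), take $s=r_\star$. Since $r_\star\le\delta/(8R)$, we have $q\le q'$. Hence $\varepsilon\le\varepsilon'$ and $1/(1+q)\ge1-q'$, and also $L\le L'$ because $k\ge2$. The quantities $q'$, $\varepsilon'$ and $L'$ tend to zero with $\sigma$.

For (c), the stated radius is admissible when $2\sigma^2<\delta$, and it gives $q=e\,(k-1)e^{-\delta/(2\sigma^2)}$. Then $\varepsilon/s$ and $L$ tend to zero with $\sigma$. ∎

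**Proof of Corollary 6.** Under (6), $q_\sigma(\Delta_{\min})=0$, so (1) reads $r=r^0$. Conversely, suppose that $r=r^0$. Then (2) with $\ell=j_i$ gives $d_{ij_i}\le d_{ij}-\tau/(\alpha-1)$ for all $i$ and all $j\ne j_i$, which is (6).

Hard assignments have zero entropy, and their weighted means are Lloyd's. This gives the two equalities. The statement on trajectories is Theorem 4(b) with $\delta=\tau/(\alpha-1)$, $\rho=1/n$, $R$ sufficiently large and $s=0$, for which $q=\varepsilon=0$. ∎

## Appendix B: Ties in the Entmax-α Family

Lemma 1 also gives the statements on ties in Theorem 27 of [FUA]. Suppose that the nearest centroids of $x_i$ form a set $A$ of size $w<k$, and that all other squared distances exceed the minimum by at least $\gamma>0$. The minimizer is unique, so by symmetry its weights on $A$ are equal. Each is therefore at most $1/w$.

For $\alpha=1$, (3) bounds the total weight outside $A$ by $(k-w)e^{-\gamma/\tau}/w$. The $\ell^1$ distance from $r_{i\cdot}$ to the uniform distribution on $A$ is twice the weight outside $A$, so it is at most $2(k-w)e^{-\gamma/\tau}/w$.

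For $\alpha>1$, a positive weight at $\ell\notin A$ would give, by (2),

$$
0<r_{i\ell}^{\alpha-1}\le w^{1-\alpha}-(\alpha-1)\gamma/\tau .
$$

Hence $r_{i\cdot}$ is exactly uniform on $A$ whenever $\tau\le(\alpha-1)w^{\alpha-1}\gamma$. For $w=1$ and $\gamma$ equal to the actual gap, this condition is also necessary, by Corollary 6 applied to the single observation $x_i$.
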